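# On the Cost of Switching and Reswitching in Search

Claude

*Autonomous unpublished manuscript*

## Summary

Reservation prices solve a bandit process when moving between projects is free. For independent finite-state projects, we determine how much can be lost when it is not. If rewards are normalized and switching costs obey the triangle inequality, the worst-case loss has exact order $C^{2/3}$, where $C\le1$ is the cost of the cheapest tour of the projects. Limiting each project to $K$ spells of work sacrifices, in the worst case, a fraction of the optimal value asymptotic to $\pi^2/(24K^2)$.

With set-up costs, deterministic rules that price each project from its own current situation cannot guarantee the order $C^{2/3}$. Their best exponent is $(\sqrt5-1)/2$, and an explicit price attains it. The exponent $2/3$ is recovered by charging each project for set-up costs already sunk.

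## Introduction

Many allocation problems require a single team or machine to be shared among several uncertain projects. Work on a project produces income and information, while the other projects wait. Roberts and Weitzman [1980], independently of Gittins [1979], showed that each project can be given a reservation price and that the highest price should always be served first.

In discussing research and development, Roberts and Weitzman note that this rule may return to the same projects many times, which they interpret as parallel research. In practice each return has a cost. It is therefore natural to ask how much of the reswitching is needed, and what remains of the reservation price principle once it must be paid for.

This paper gives three answers. First, the worst-case damage from switching costs is governed by one number, the cost of a cheapest tour through the projects. Second, a bounded number of returns to each project is nearly as good as unlimited reswitching, whatever the number of projects, the number of stages, or the rate of discount. Third, we identify the best rate that a reservation price rule can guarantee. For normalized rewards and small set-up costs totaling $C$, the results are as follows.

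| Kind of policy | Order of loss guaranteed |
|---|---|
| Customary price, net of set-up cost | $C^{1/2}$ |
| Best deterministic price based on a project's current situation | $C^{0.618\ldots}$ |
| Price that also counts the project's sunk set-up costs | $C^{2/3}$ |
| Optimal policy | $C^{2/3}$ |

None of these exponents can be increased. They are worst-case statements, and we do not characterize the exactly optimal policy of a given instance.

Banks and Sundaram [1994] proved that no index is always optimal under switching costs. Asawa and Teneketzis [1996] developed the customary index, and Niño-Mora [2008] found it to perform well numerically. Fixed-factor guarantees in related models appear in Guha and Munagala [2009], Farias and Madan [2011], Li and Liu [2022], and Bowers, Lindgren and Waggoner [2025]. So far as we know, the sharp rates as switching becomes cheap have not been determined before.

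Several ingredients are borrowed. Representing a project by one random variable goes back to Whittle [1980], Roberts and Weitzman [1980], and Weber [1992]. Its connection with threshold policies is developed by Kleinberg, Waggoner and Weyl [2016] and by Chawla, Christou and Dang [2025]. Inverse-square losses from coarse priorities occur in Wilson [1989] and in Blumrosen, Nisan and Segal [2007]. Dixit [1991] shows that small adjustment costs produce wide bands of inaction. What is needed here are bounds that hold uniformly over all projects, portfolio sizes and cost matrices.

For the economist, the results measure the cost of evaluating projects one at a time. That cost is zero without friction. With friction, it can be an arbitrarily large multiple of the loss that the friction makes unavoidable.

## The Model

There are $N\ge2$ independent projects, each with finitely many states. Operating project $n$ in state $i$ yields expected reward $R_i^n$, moves the project to state $j$ with probability $P_{ij}^n$, and discounts the future by $\beta_i^n\in[0,1)$. Other projects do not change. The decision maker may retire at any time with nothing further.

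We usually read $1-\beta_i^n$ as the probability that the operation ends the whole process, so that present values become ordinary expectations. Let $\Psi$ be the optimal value when switching is free.

A *spell* is a maximal sequence of consecutive operations on one project. The project last operated is the *incumbent*, and the others are *idle*. The first spell begins free of charge. Thereafter, moving from $m$ to $n$ costs $c_{mn}\ge0$, where

$$c_{nn}=0,\qquad c_{ln}\le c_{lm}+c_{mn}.$$

Symmetry is not required. Let $C>0$ be the least cost of a closed tour through all projects. An important special case is that of *set-up costs*, where $c_{mn}=c_n>0$ for $m\ne n$, and hence $C=\sum_n c_n$.

The *shortfall* of a policy is $\Psi$ minus its expected rewards. Its *loss* is its shortfall plus its expected switching costs.

A process is *normalized* if $R_i^n\le1-\beta_i^n$ for all $n$ and $i$, so that nothing pays more than a perpetuity worth 1. Any process can be normalized by changing the unit of money, which also rescales $C$. Rewards may be negative.

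## Examples

### (1) Research and development

Each project is a technology, and its state records the tests completed and their results. Testing has a negative reward. Adoption has a positive reward and $\beta=0$. The set-up cost is the expense of reassembling a research team.

### (2) Resource pools

The following version of the model of Weitzman [1976] will supply lower bounds for all policies. Choose weights $\alpha_n>0$ summing to 1. Choose a bounded, piecewise continuous function $a\ge0$ with bounded support, and put

$$v(p)=\int_p^\infty a(s)\,ds.$$

Every pool begins at depth 0. Working pool $n$ for time $dt$ deepens it by $dt/\alpha_n$ and, at depth $p$, pays $v(p)\,dt$. The interest rate is 1, and decisions are made at multiples of a small time $\delta$.

Merging the exhausted states gives a finite-state process with $\beta=e^{-\delta}$. It is normalized if $v(0)\le1$.

### (3) Ladders

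A ladder has states $0,\dots,L$ and discount factor $\beta=1-1/L$. In state $i$ it pays $(L-i)/L^2$ and moves to state $\min(i+1,L)$. Ladders are normalized. They will supply the lower bounds for index rules.

## The Basic Theorems

Consider one project together with a fallback reward $z$. Its value satisfies

$$V_i(z)=\max\Big\{z,\;R_i+\beta_i\sum_jP_{ij}V_j(z)\Big\}.\tag{1}$$

The *reservation price* $Z_i$ is the least $z$ with $V_i(z)=z$. Equality then holds for every larger $z$. In a normalized process, $Z_i\le1$.

Imagine operating the project from its current state until it ends the process. Its *floor* $X$ is the lowest reservation price among the states in which it is operated. A *run with cutoff $y$* operates the project for as long as its reservation price is at least $y$. Such a run ends the process exactly when $X\ge y$.

For a charge $\kappa>0$ and an exponent $0<b\le1$, define the *entry price*

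$$Y=\max_{y:\,P(X\ge y)>0}\left\{E[X\mid X\ge y]-\left(\frac{\kappa}{P(X\ge y)}\right)^{b}\right\}.\tag{2}$$

Here $P(X\ge y)$ measures the discounted length of the run. By Lemma 1 below, the first term is the reward per unit of that length. The second term is the amortized charge, raised to the power $b$.

With set-up costs, an *index rule* assigns each project a number determined by its own data $(R,P,\beta,c_n)$, its current state, and whether it is the incumbent. The project with the highest number is operated, unless all the numbers are negative, in which case the decision maker retires. Ties go to the incumbent, and otherwise to the lowest label.

The *$b$-rule* gives the incumbent its reservation price and gives each idle project its entry price with $\kappa=c_n$. The 1-rule uses the index of Asawa and Teneketzis.

The *sunk cost rule* is the 1-rule with $\kappa=(k+1)c_n$ for a project that has already had $k$ spells. Because it uses $k$, it is not an index rule in the above sense.

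**Theorem 1 (the cost of switching).** Suppose switching costs obey the triangle inequality.

(a) Every process has a policy with loss at most $5\Psi^{1/3}C^{2/3}$.

(b) For every cost matrix with $C\le1$, there is a normalized process in which every policy loses at least $10^{-4}C^{2/3}$.

(c) Consider all normalized processes, of any size, with set-up costs totaling $C$. The supremum of their least attainable losses is $(\tfrac12+o(1))C^{2/3}$ as $C\to0$.

**Theorem 2 (the amount of switching).** For every $K\ge1$, every process has a policy with at most $K$ spells per project and shortfall at most $\pi^2\Psi/K^2$. Over all processes with $\Psi>0$, the supremum of the least such shortfall, as a fraction of $\Psi$, is

$$\frac{\pi^2+o(1)}{24K^2}\qquad\text{as }K\to\infty.$$

**Theorem 3 (reservation price rules).** Consider normalized processes with set-up costs, and let $\gamma=(\sqrt5-1)/2$.

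(a) The $b$-rule loses at most $C^b+C^{1/(1+b)}$. In particular, the $\gamma$-rule loses at most $2C^\gamma$.

(b) For every index rule there are processes with arbitrarily small $C$ in which it loses at least $C^\gamma/40$. For the 1-rule, this can be strengthened to $C^{1/2}/50$.

(c) The sunk cost rule loses at most $3C^{2/3}+C$.

Since $\gamma<2/3$, Theorems 1(a) and 3(b) imply that no index rule keeps its loss within a constant multiple of the least attainable loss.

## Proof of the Basic Theorems

### (1) Floors

The first two lemmas are known in substance. We include proofs to cover state-dependent discounting.

**Lemma 1.** For every $z$, $V_i(z)=E\max(X,z)$. A run with cutoff $y$ has expected reward $E[X\mathbf 1_{X\ge y}]$.

*Proof.* If $z$ is not a reservation price, an optimal policy in (1) is to run with cutoff $z$ and then take $z$. This policy is locally constant in $z$, so $V_i'(z)=P(X<z)$. The function $V_i$ is continuous and equals $z$ for large $z$, which gives the first formula.

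Subtracting the fallback payment $yP(X<y)$ from $V_i(y)$ gives the second formula when $y$ is not a reservation price. When it is one, lowering $y$ slightly changes neither side. ∎

Draw each project's path in advance, up to the operation at which it would end the process. Let $X_1,\dots,X_N$ be the resulting independent floors.

A *cutoff policy* consists of runs with nonnegative cutoffs, each chosen from the past and from independent randomization. A run may be empty. Let $X^*$ be the floor of the project that ends the process, with $X^*=0$ on retirement.

**Lemma 2.** Between runs of a cutoff policy, the $X_n$ are conditionally independent, and each has the law of the floor from its project's current state. The policy's expected rewards equal $EX^*$. Moreover,

$$\Psi=E\max(0,X_1,\dots,X_N).\tag{3}$$

*Proof.* By induction on runs, a project is always left at a reservation price below all those at which it has been operated. Its floor is therefore determined by its remaining path. The Markov property gives the first assertion. Summing Lemma 1 over runs gives the second, since the expected number of operations is finite.

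Let $\Phi$ denote the right side of (3), as a function of the joint state. For each $n$, Lemma 1 gives $\Phi=EV_i^n(M)$, where $M$ is the maximum of 0 and the other floors. By (1), $\Phi$ is at least the value of operating $n$ once and then receiving $\Phi$. Also $\Phi\ge0$. Hence $\Phi\ge\Psi$.

Conversely, always run a project with the highest nonnegative reservation price, using that price as cutoff. This policy has $X^*=\max(0,X_1,\dots,X_N)$. ∎

### (2) Timetables

Choose $\varepsilon>0$ smaller than every gap in the finite set consisting of 0 and all reservation prices. To break ties, the decision maker draws independent $\xi_n$, uniform on $[0,\varepsilon]$. Let $H$ be the continuous distribution function of $\max_n(X_n+\xi_n)$, and put

$$U_n=H(X_n+\xi_n).$$

The $U_n$ are independent and their maximum is uniform on $[0,1]$. Consequently none has an atom in $(0,1]$.

A *visit to $n$ at level $q$* operates $n$ while its reservation price $Z$ satisfies $Z\ge0$ and $H(Z+\xi_n)\ge q$. This is a run. It ends the process exactly when $X_n\ge0$ and $U_n\ge q$.

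A *timetable* is a finite list of visits, including one at level 0, followed by retirement. Its *winner* $w$ is the project in the first listed visit for which $U_n\ge q$. Define

$$\mu(q)=P\big(U_w\le q<\max_nU_n\big).$$

**Lemma 3.** If $\mu(q)\le\lambda(1-q)$ for all $q$, the shortfall is at most $\lambda\Psi$. If the process is normalized and $\mu(q)\le\lambda$ for all $q$, the shortfall is at most $\lambda$.

*Proof.* If $X_w\ge0$, the winner ends the process. Thus $X^*\ge\max(0,X_w)$ in all cases.

For $z\ge0$, let $G(z)=P(\max_nX_n\le z)$. By the choice of $\varepsilon$, $X_n\le z$ implies $U_n\le G(z)$, while $X_n>z$ implies $U_n\ge G(z)$. By Lemma 2, the shortfall is at most

$$\int_0^\infty P\big(X_w\le z<\max_nX_n\big)\,dz\le\int_0^\infty\mu(G(z))\,dz.$$

Now use $\Psi=\int_0^\infty(1-G(z))\,dz$. In the normalized case, use $\mu(1)=0$ and $G(z)=1$ for $z\ge1$. ∎

**Lemma 4.** In round $j=1,\dots,K$, visit every project at level $q_j=\cos^2(\pi j/2K)$, in any fixed order.¹ Then $\mu(q)\le\pi^2(1-q)/K^2$.

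*Proof.* Put $q_0=1$ and suppose $q_j\le q<q_{j-1}$. On the event defining $\mu(q)$, the winner is found in round $j$. Hence, almost surely, $q<\max_nU_n<q_{j-1}$. This last event has probability $q_{j-1}-q$.

Condition on it, and on the lowest label $m$ with $U_m>q$. The other $U_n$ remain independent. Each is below $q_j$ with probability at least $P(U_n<q_j)/P(U_n<q_{j-1})$. The product of these ratios over all $n$ is $q_j/q_{j-1}$. The winner must be a project other than $m$ with $U_w\ge q_j$, so

$$\mu(q)\le(q_{j-1}-q)\Big(1-\frac{q_j}{q_{j-1}}\Big).$$

The ratio $(q_{j-1}-q)/(1-q)$ is nonincreasing in $q$. Writing $x=\pi(j-1)/2K$ and $y=\pi j/2K$, we obtain

$$\frac{\mu(q)}{1-q}\le\frac{(q_{j-1}-q_j)^2}{q_{j-1}(1-q_j)}=\frac{\sin^2(y-x)\sin^2(x+y)}{\cos^2x\,\sin^2y}\le\frac{\pi^2}{K^2},$$

because $\sin(x+y)\le2\cos x\sin y$. ∎

> ¹ Alaei, Makhdoumi, Malekian and Niazadeh [2022] study a bounded number of common thresholds for identically distributed values.

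The sharp constants require the visits to be staggered.²

**Lemma 5.** Fix $0<\eta\le1$. There are two randomized timetables, each visiting every project $K+1$ times, with the following properties. The terms $o(1)$ vanish as $K\to\infty$, uniformly over processes and over $q$.

(i) For the first,
$$\mu(q)\le(1+\eta)^2(1+o(1))\frac{\pi^2(1-q)}{24K^2}.$$

(ii) For the second,
$$\mu(q)\le\frac{(1+\eta)^2(1+o(1))}{6K^2},$$
and each project has at most $(1+\eta)^2K/3+2$ spells in expectation.

*Proof.* Let $g$ be continuously differentiable and strictly decreasing from 1 to 0 on $[0,K]$, and extend it by constants. Draw independent phases $\phi_n$, uniform on $[0,1)$. Visit project $n$ at the dates $t=\phi_n,\phi_n+1,\dots,\phi_n+K$, at level $g(t)^2$. The dates serve only to order the list.

Define $T_n\in[0,K]$ by $g(T_n)^2=U_n$. The first visit to $n$ at or after $T_n$ has date $T_n+D_n$, where

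$$D_n=(\phi_n-T_n)\bmod1.$$

The $D_n$ are independent, uniform, and independent of all the $T_n$. The winner minimizes $T_n+D_n$. For $q=g(t)^2$ with $t\in[0,K]$,

$$\mu(q)=P\big(\min_nT_n<t\le T_w\big).$$

Since $\min_nT_n\ge T_w-1$,

$$\mu(q)\le g(t-1)^2.\tag{4}$$

For $s<K$, put $\theta_n(s)=-\log P(T_n>s)$. These functions are continuous and sum to $\theta=-2\log g$. Suppose $t+1<K$. For $m\ne n$ and $s<s'<K$, the measure of the event that $T_m\in ds$, $T_n\in ds'$, and all other $T_l$ exceed $s$ is at most

$$g(s)^2\,d\theta_m(s)\,d\theta_n(s').$$

For $n$ to win we need $D_m-D_n\ge s'-s$, which has probability $\tfrac12(1-s'+s)_+^2$. Summing over $m$ and $n$ gives

$$\mu(q)\le\int_0^t\!\int_t^{t+1}\tfrac12(1-s'+s)_+^2\;g(s)^2\,\theta'(s)\,\theta'(s')\,ds'\,ds.\tag{5}$$

Because $\int_0^tg^2\theta'=1-q$, it follows that

$$\mu(q)\le(1-q)\,\theta(t+1).\tag{6}$$

The kernel in (5) has integral at most $\int_0^1\tfrac12u(1-u)^2\,du=1/24$. Therefore also

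$$\mu(q)\le\frac16\max_{s,s'}\frac{g(s)}{g(s')}\,|g'(s)g'(s')|,\tag{7}$$

where $s$ and $s'$ range over the nonnegative dates within 1 of $t$.

Now take $g(t)=f(\rho(t/K))$, with $f(x)=\cos(\pi x/2)$ for (i) and $f(x)=1-x$ for (ii). Here $\rho(0)=0$, and the graph of $\rho'$ is the symmetric trapezoid on $[0,1]$ with height $1+\eta$ and area 1. Thus $\rho(x)=O(x^2)$ and $1-\rho(x)=O((1-x)^2)$. Concavity of $\rho'$ gives

$$\frac{\rho'(x)}{\rho(x)}\le\frac2x,\qquad\frac{\rho'(x)}{1-\rho(x)}\le\frac2{1-x}.\tag{8}$$

There are three ranges of $t$.

- If $t\ge K-K^{1/4}$, then (4) gives $\mu(q)=O(K^{-3})$, while $q=o(1)$.
- If $t\le K^{1/4}$, then in case (i) $\theta(t+1)=O(K^{-3})$. In case (ii), $1-q\le\theta(t+1)=O(K^{-3/2})$. In both cases (6) is sufficient.
- Otherwise, by (8), both $\rho$ and $1-\rho$ vary by a factor $1+o(1)$ over the dates $[t-1,t+1]$. So do $f(\rho)$ and $|f'(\rho)|$.

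In the last range, (7) gives

$$\mu(q)\le(1+\eta)^2(1+o(1))\frac{f'(\rho(t/K))^2}{6K^2}.$$

The squared derivative equals $\pi^2(1-q)/4$ in case (i) and 1 in case (ii). This proves both bounds on $\mu$.

It remains to count spells. Let $m$ minimize $T_n$. If $X_m\ge0$, the process ends before date $T_m+1$. If $X_m<0$, every state with price $Z\ge0$ has $H(Z+\xi_n)\ge U_m$. A visit at or after $T_m$ then continues until the project's price is negative, and later visits to that project are empty.

Either way, each project has at most $T_m+2$ spells. In case (ii), $1-\rho(x)\le(1+\eta)(1-x)$, so

$$ET_m=\int_0^Kg(t)^2\,dt\le(1+\eta)^2K/3.\qquad∎$$

> ² Random dates with falling quantile thresholds are used for a single pass by Correa, Saona and Ziliotto [2021]. With one spell per project, choosing a cutoff policy is the order selection prophet problem studied by Peng and Tang [2022]. We do not determine the exact constant for any fixed $K$.

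### (3) Lower bounds from resource pools

Pools are deterministic, so it suffices to consider deterministic schedules. Retirement can be replaced by staying with the incumbent, or with any one pool if there is no incumbent. Put

$$\Psi_0=\int_0^\infty(1-e^{-t})\,a(t)\,dt.$$

**Lemma 6.** In the pool example, $\Psi\le\Psi_0$, and $\Psi\to\Psi_0$ as $\delta\to0$. The rewards of any schedule fall short of $\Psi_0$ by a sum, over pools, of time integrals of nonnegative terms. An interval $J$ on which pool $n$ is not worked contributes at least

$$\frac{\alpha_n}{24}\,\Big(\inf_Je^{-t}\Big)\Big(\inf_Ja\Big)\,|J|^3.\tag{9}$$

*Proof.* Let $F(p)=\int_0^pv$, and let $p_n(t)$ be the depth of pool $n$. Then $\sum_n\alpha_np_n(t)=t$, and undiscounted receipts up to time $t$ are $\sum_n\alpha_nF(p_n(t))$. Integration by parts shows that the schedule earns $\int e^{-t}\sum_n\alpha_nF(p_n(t))\,dt$, and that $\Psi_0=\int e^{-t}F(t)\,dt$. The difference is

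$$\sum_n\alpha_n\int_0^\infty e^{-t}\,\Gamma(p_n(t),t)\,dt,$$

where

$$\Gamma(p,t)=F(t)+v(t)(p-t)-F(p)=\int_p^ta(s)(s-p)\,ds\ge0.$$

Always working the shallowest pool keeps every depth within $\delta/\min_n\alpha_n$ of $t$. This proves the convergence.

If the depth equals $p$ throughout $J$, let $\bar p$ be the point of the closure of $J$ nearest to $p$. Then $\Gamma(p,t)\ge(\inf_Ja)(t-\bar p)^2/2$ on $J$, and $\int_J(t-\bar p)^2\,dt\ge|J|^3/12$. ∎

The estimates below do not depend on $\delta$. We choose $\delta$ last, so losses may be measured from $\Psi_0$ with arbitrarily small error.

For general cost matrices we use the following theorem of Traub and Vygen [2022]. *Suppose a nonnegative flow on the arcs has equal inflow and outflow at each vertex, and sends at least one unit out of every nonempty proper set of vertices. Then some closed tour through all vertices costs at most 22 times as much as the flow.*

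Call a set of projects *cheap* if some closed walk containing all its members costs at most $C/50$. The empty set and single projects are cheap.

**Lemma 7.** There are positive weights summing to 1 under which every cheap set has weight at most $3/4$.

*Proof.* Suppose every probability vector gave some cheap set weight at least $3/4$. By the minimax theorem, there would be a random closed walk, costing at most $C/50$, that contains each project with probability at least $3/4$.

Any two projects would both lie on this walk with probability at least $1/2$. Twice the expected arc counts would therefore form a flow of the kind just described. This gives $C\le44C/50$, a contradiction.

Hence some probability vector gives every cheap set weight below $3/4$. Perturb it to be positive. ∎

### (4) Proofs of Theorems 1 and 2

**Upper bounds.** Lemmas 3 and 4 give the first assertion of Theorem 2. Lemma 5(i), with $K-1$ in place of $K$ and $\eta$ arbitrarily small, gives its asymptotic upper bound.

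For Theorem 1(a), retire at once if $C\ge\Psi/8$. This loses $\Psi\le4\Psi^{1/3}C^{2/3}$. Otherwise, apply Lemma 4 along a cheapest tour, with $K=\lceil3(\Psi/C)^{1/3}\rceil$. By the triangle inequality, skipping empty visits does not raise costs. The loss is at most

$$\frac{\pi^2\Psi}{K^2}+KC\le\Big(\frac{\pi^2}9+3+\frac12\Big)\Psi^{1/3}C^{2/3}\le5\Psi^{1/3}C^{2/3}.$$

For the upper bound in Theorem 1(c), use Lemma 5(ii) with $K=\lceil C^{-1/3}\rceil$. The loss is at most $(1+\eta)^2(\tfrac16+\tfrac13+o(1))C^{2/3}$, and $\eta$ is arbitrary.

**Theorem 1(b).** Take pools with the weights of Lemma 7, and let $a=1$ on $[0,1]$ and $a=0$ elsewhere. Divide $[0,1]$ into $M=\lceil C^{-1/3}\rceil$ equal blocks, and halve each block.

Fix a block, and let $S$ be the set of pools worked in both halves. If $S$ is nonempty, start at the member of $S$ worked earliest in the block. Follow the schedule until that pool is worked in the second half. This is a closed walk containing all of $S$.

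If $S$ is not cheap, discounted switching costs within the block exceed $C/(50e)$. If $S$ is cheap, pools of total weight at least $1/4$ go unworked for half the block. By (9), they contribute at least $1/(768eM^3)$.

Since $C^{-1/3}\le M\le2C^{-1/3}$, the total is at least

$$\frac Me\min\Big\{\frac C{50},\frac1{768M^3}\Big\}\ge\frac{C^{2/3}}{3072e}>10^{-4}C^{2/3}.$$

**Sharp lower bounds.** Take $\alpha_n=1/N$, and let $a$ be positive and continuous on a compact interval and zero elsewhere. Divide that interval into $B$ equal cells. In each cell, let $d_0$ and $a_0$ be the minima of $e^{-t}$ and $a(t)$.

A *piece* is an intersection, of positive length, of a cell with a maximal interval on which some given pool is not worked. The pieces in a cell have total length $N-1$ times that of the cell. By (9), the shortfall is at least

$$\frac1{24N}\sum_Jd_0a_0|J|^3,\tag{10}$$

where the sum is over pieces.³

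Suppose each pool has at most $K$ spells. There are then at most $N(K+B)$ pieces. By Hölder's inequality, (10) is at least

$$\frac{(1-1/N)^3\Lambda^3}{24(K+B)^2},\qquad\text{where }\Lambda=\sum_{\text{cells}}(d_0a_0)^{1/3}\,|\text{cell}|.$$

Choose $a(t)=(e^t-1)^{-1/2}/(1-e^{-t})$ on $[1/r,r]$. There, both $(e^{-t}a(t))^{1/3}$ and $(1-e^{-t})a(t)$ equal $(e^t-1)^{-1/2}$, whose integral over $(0,\infty)$ is $\pi$. Thus $\Psi_0\le\pi$, and $\Lambda$ is as near $\pi$ as desired when $r$ and then $B$ are large. Taking $N$ large and letting $K\to\infty$ completes the proof of Theorem 2.

Suppose instead that spells are unrestricted and each set-up costs $C/N$. For each pool and cell, all but at most one of the pieces end with a switch into that pool. Such a switch has discounted cost at least $d_0C/N$. By (10) and the inequality of arithmetic and geometric means,

$$\text{loss}+BC\ \ge\ \frac1N\sum_Jd_0\Big(\frac{a_0|J|^3}{24}+\frac C2+\frac C2\Big)\ \ge\ \frac{3C^{2/3}}N\sum_Jd_0\Big(\frac{a_0}{96}\Big)^{1/3}|J|.$$

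Choose $a(t)=\tfrac32e^{-3t/2}$ on $[0,r]$, which gives a normalized process. For large $r$, $B$ and $N$, the coefficient of $C^{2/3}$ is as near as desired to

$$\frac34\int_0^\infty e^{-3t/2}\,dt=\frac12.$$

Letting $C\to0$ completes the proof of Theorem 1. ∎

> ³ Minimizing (10) is the classical quantization calculation of Panter and Dite [1951].

### (5) Proof of Theorem 3

**Lemma 8.** Let $Z$ be a project's current reservation price and $Y$ its entry price. For every event $A$ of positive probability,

$$E[(X-Y)\mathbf 1_A]\le\kappa^bP(A)^{1-b}.\tag{11}$$

Moreover,

$$Z-Y\ge\big(\kappa/P(X\ge Y)\big)^b>0.\tag{12}$$

*Proof.* If $P(A)=p$, the left side of (11) is at most the integral of $X-Y$ over the top fraction $p$ of its distribution. This bound vanishes at $p=0$ and is linear in $p$ between successive values of $P(X\ge y)$. At those values it is at most $\kappa^bp^{1-b}$, by (2). Concavity of $p^{1-b}$ gives (11).

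Since $X\le Z$, we have $Y<Z$. Also $P(X=Z)\ge1-\beta_i>0$. Let $y$ attain the maximum in (2), and put $p_0=P(X\ge y)$ and $p=P(X\ge Y)>0$.

If $p\ge p_0$, then $Z-Y\ge(\kappa/p_0)^b\ge(\kappa/p)^b$. If $p<p_0$, then

$$p(Z-Y)\ge E(X-Y)_+\ge E[(X-Y)\mathbf 1_{X\ge y}]=\kappa^bp_0^{1-b}\ge\kappa^bp^{1-b}.\qquad∎$$

**Parts (a) and (c).** Both rules are cutoff policies. A spell of project $n$ has cutoff

$$\ell=\max\big(0,\max_{m\ne n}Y_m\big),$$

and $0\le\ell\le Y_n<Z_n$ at its start. This includes the departing incumbent among the $m$, since its entry price is below its reservation price.

If the spell ends the process, then $X_n\ge\ell$. Hence

$$\max(0,X_1,\dots,X_N)-X^*\le\max_{m\ne n}(X_m-Y_m)_+.$$

On retirement all entry prices are negative, and the same bound holds with the maximum over all $m$.

By Lemma 2, conditioning on the past and on either ending leaves the floors on the right with their current laws. Let $A_m$ be disjoint events on which $m$ attains a positive maximum. By (11) and Hölder's inequality, the conditional expectation of the right side is at most

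$$\sum_m\kappa_m^bP(A_m)^{1-b}\le\Big(\sum_m\kappa_m\Big)^b.\tag{13}$$

Next consider switching costs. For each spell, let $c$ be its project's set-up cost and let $h=Z-Y$ at its start. Let $p$ be its conditional probability of ending the process, so that $p\ge P(X\ge Y)$. The intervals $[Y,Z]$ belonging to successive spells of one project are disjoint subsets of $[0,1]$. Using (12) and summing over spells,

$$\kappa^b\le hp^b,\qquad\sum ch\le C,\qquad E\sum p\le1.\tag{14}$$

For the $b$-rule, $\kappa=c$, and (13) bounds the shortfall by $C^b$. From (14),

$$c\le(ch)^{1/(1+b)}p^{b/(1+b)}.$$

Hölder's inequality now gives $E\sum c\le C^{1/(1+b)}$. Since $\gamma=1/(1+\gamma)$, part (a) follows.

For the sunk cost rule, a project's $j$th spell has $\kappa=jc$. Thus (14) gives $c\sqrt j\le\sqrt{chp}$. Let $k_n$ be the total number of spells of project $n$. Since $\sum_{j\le k}\sqrt j\ge\tfrac23k^{3/2}$, the Cauchy–Schwarz inequality yields

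$$E\sum_nc_nk_n^{3/2}\le\tfrac32\sqrt C.$$

By Hölder's inequality,

$$E\sum_nc_nk_n\le\big(\tfrac32\sqrt C\big)^{2/3}C^{1/3}=(3C/2)^{2/3}.$$

By (13), the shortfall is at most this amount plus $C$. The loss is therefore at most $2(3C/2)^{2/3}+C\le3C^{2/3}+C$.

**Part (b).** Fix an even $L\ge8$ and a set-up cost $c$. Let $I(i)$ and $A(i)$ be the numbers that the rule assigns to a ladder in state $i$ when it is idle and when it is incumbent, respectively.

Among ladders, always taking the largest available reward maximizes every partial sum of rewards, and so attains $\Psi$. Let $\Delta_t\ge0$ be the amount by which the rule's undiscounted rewards over the first $t$ periods fall below that maximum. Its shortfall is

$$\frac1L\sum_{t\ge1}\beta^{t-1}\Delta_t,\tag{15}$$

and $\beta^{t-1}\ge1/e$ for $t\le L$. There are three cases.

*Case 1: $I(j)\ge I(i)$ for some $j>i$.* Start $L$ ladders in state $j$, with the lowest labels, and $L$ ladders in state $i$. None of the latter is operated in the first $L$ periods. Hence $\Delta_t\ge t/L^2$ for $t\le L$.

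*Case 2: $I$ is strictly decreasing, and $A(i+1)\ge I(i)$ for some $i$.* Start $L$ ladders in state $i$. After operating one in state $i$, the rule either stays with it or retires. Hence $\Delta_t\ge\lfloor t/2\rfloor/L^2$ for $t\le L$.

In either case, (15) gives

$$\text{loss}\ge\frac1{4eL},\qquad C\le2Lc.\tag{16}$$

*Case 3: $I$ is strictly decreasing, and $A(i+1)<I(i)$ for every $i<L$.* Start two ladders in state 0. If the rule retires before completing $L$ periods, then $\Delta_t\ge1/(2L)$ for all $t\ge L$, and (16) holds again.

Otherwise, let $s$ be the number of spells begun in the first $L$ periods. The rule never stays with an incumbent whose state exceeds its rival's. Each period is therefore of one of three kinds.

- It begins a spell. There are $s$ such periods.
- It continues a spell from equal states, and so is the last period of that spell. There are at most $s$ such periods.
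- It continues a spell and narrows the gap between the two states. Only the first two kinds can widen the gap, so there are at most $2s$ such periods.

Thus $s\ge L/4$, and at least $L/8$ switches are paid for. Consequently

$$\text{loss}\ge\frac{cL}{8e},\qquad C=2c.\tag{17}$$

Now set $c=L^{-1/(1-\gamma)}$. Then $cL=c^\gamma$ and, because $\gamma^2=1-\gamma$, also $(cL)^\gamma=1/L$. Each of (16) and (17) implies

$$\text{loss}\ge\frac{C^\gamma}{8e\,2^\gamma}\ge\frac{C^\gamma}{40}.$$

In every case $C\to0$ as $L\to\infty$.

For the 1-rule, take $c=1/(2L^2)$ instead. Here $A(i)=Z_i=1-i/L$. Taking $y=Z_i$ in (2) gives $Z_i-1/(2L)\le I(i)<Z_i$. Case 3 therefore applies, without early retirement, and (17) gives a loss of at least $\sqrt C/(16e)\ge\sqrt C/50$. ∎

## Computation

None of the policies requires the joint state space. Ordinary reservation prices are found one project at a time. For a cutoff $y$, the probabilities $u_i=P(X\ge y\mid\text{state }i)$ are the unique solution of

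$$u_i=0\quad\text{if }Z_i<y,\qquad u_i=1-\beta_i+\beta_i\sum_jP_{ij}u_j\quad\text{if }Z_i\ge y.$$

One such system for each distinct reservation price gives the distribution of the floor from every state. The entry price (2) is then a maximum over the same finite list of cutoffs.

For a timetable, $H$ is a product of $N$ known piecewise linear functions, and $\Psi$ follows from (3). A cheapest tour need not be found. Theorem 1(a) holds for any tour, with its cost in place of $C$.

## Applications

### (1) Parallel research

Theorem 2 separates the value of returning to a project from the value of returning often. Ten rounds, in any fixed order, secure more than 90 percent of $\Psi$ in every process, before switching costs are deducted.

To lose no more than a small fraction $\lambda$, about $\pi/\sqrt{24\lambda}$ spells per project are sufficient, and in the worst case necessary. The worst case already arises among deterministic pools. Uncertainty and learning therefore add nothing to the leading constant.

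### (2) Location

Theorem 1 shows which feature of the geography of projects matters. Suppose the sites lie along one road that costs $\lambda$ to travel from end to end in either direction. Then $C\le2\lambda$, and the loss in a normalized process is at most $5(2\lambda)^{2/3}$, however many sites there are.

If instead every move costs $\lambda$, and $N\lambda\le1$, the worst-case loss has order $(N\lambda)^{2/3}$.

### (3) Learning

Consider $N$ finite-state bandit arms with rewards in $[0,1]$, a common discount factor $\beta$, and a cost $s$ per switch. Multiplying money by $1-\beta$ normalizes the process. In the original units, Theorem 1(a) bounds the least attainable loss by

$$5(Ns)^{2/3}(1-\beta)^{-1/3}.$$

The damage from switching costs grows at most as the cube root of the effective horizon. Retirement is not needed here, since remaining with the incumbent does at least as well.

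### (4) Sunk costs

The customary entry price asks a project to repay one set-up cost. Theorem 3 shows that this can cause far too much switching. A stiffer charge reduces switching, but it may leave many good projects waiting at once, and a price based only on one project cannot know how many are waiting. The exponent $\gamma$ balances these two risks.

A project's own history supplies enough of the missing information to restore the rate. Under the sunk cost rule, the expected shortfall is at most $C$ plus the expected set-up costs of all spells begun, so the charge becomes stiff only after switching has proved expensive. Past expenditure is irrelevant to a planner who solves the joint problem. When projects are evaluated separately, counting it improves the guarantee from order $C^\gamma$ to the best possible order $C^{2/3}$.
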